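# The Memory Cost of Joint Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint predictions over $\tau$ labels express what a model does not know, but an ensemble can need $e^{\Omega(\tau)}$ particles to make them accurately. We ask whether a better architecture can avoid this cost. For softmax classification on fixed bounded features with a Gaussian prior, it can. Given any $N$ examples and $d$ parameters, we construct a predictor whose expected joint log loss on each batch is within $\varepsilon$ of Bayes-optimal. Its memory and prediction time are $N+d$ times a polynomial in $\tau$, $1/\varepsilon$, $\log(Nd)$, the feature bound and the number of classes. For a fixed feature bound, $N+d$ can be replaced by $dN^{o(1)}$. For independent or dyadic batches from a test distribution that can be sampled in training, the predictor yields an epistemic neural network. Without log-concavity the saving can disappear. In a model with one nonconvex neuron, every architecture needs $\Omega(d\min\{2^{\Omega(\tau)},d\})$ bits on some dataset of $O(d\log d)$ examples.

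## 1 Introduction

Suppose a classifier is shown a hundred unfamiliar and unrelated pictures, each to be labelled by two annotators. It should predict that the two labels of a picture tend to agree, and that they say little about the other pictures. An ensemble expresses agreement by having each particle take a view on each picture. To express independence as well, its particles must cover exponentially many combinations of views.

Osband et al. (2021) argue that such *joint* predictions are what decisions require, and that ensembles are an expensive way to produce them. They introduce epistemic neural networks (ENNs), and report that a small *epinet* beats an ensemble of a hundred particles in joint log loss. Their central experiment plots this loss against model size. Their analysis of the epinet covers linear-Gaussian regression as the index dimension tends to infinity. It leaves open the question behind the experiment: how large must a classifier be to make near-optimal joint predictions?

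Two answers are always available. An agent can keep exponentially many posterior samples, or it can keep its training set and redo inference for each query. With $N$ examples and $d$ features, the second option stores about $Nd$ numbers.

In this paper, **we show that softmax classification on fixed bounded features, with a Gaussian prior, needs neither: memory nearly linear in $N+d$ and polynomial in $\tau$ suffices for every dataset.** The setting includes Bayesian last layers and linearized networks. The posterior need not be close to Gaussian, and the data need not be low rank, well conditioned or drawn from the model.

The construction uses *replay particles*. Each is a posterior sample stored with a sketch of the Langevin trajectory that produced it. Given new examples, it computes where that trajectory would have gone had they been in the training set. The chain rule then gives joint predictions.

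**We also exhibit a one-neuron model, with a likelihood that is not log-concave, in which no architecture avoids both costs on worst-case data.** Table 1 summarizes the results. They concern what is possible in principle: our polynomials have large degree, and we make no claim about epinets trained by SGD.

| model | agent | size |
|---|---|---|
| softmax regression | ensembles | $2^{\Theta(\tau)}$ particles (Proposition 1) |
| softmax regression | replay particles | $d\cdot\mathrm{poly}(\tau,\log d)$ bits (Theorem 1) |
| one nonconvex neuron | every agent | $\Omega(d\min\{2^{\Omega(\tau)},d\})$ bits (Theorem 4) |

*Table 1: Worst-case size for small constant excess joint log loss, with $N=O(d\log d)$, $\tau\le d$, bounded features and a fixed number of classes.*

## 2 Related work

Wen et al. (2021) connect joint predictions to decisions, and Osband et al. (2022) propose dyadic sampling to evaluate them. Guarantees for randomized priors concentrate on Gaussian regression and its wide-network limit (He et al., 2020; Dwaracherla et al., 2022; Zanger et al., 2026). There a posterior is determined by two moments, and random projections can track its variances (Li et al., 2024). A classification posterior has no such summary.

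Compressed posteriors for classification include coresets (Huggins et al., 2016) and polynomial sufficient statistics (Huggins et al., 2017). These approximate the whole likelihood, and for full-rank data take at least order $d^2$ numbers. Dexter et al. (2024) prove space lower bounds for approximating logistic loss. We preserve only predictions over $\tau$ labels at a time. We know of no earlier guarantee for this task, on arbitrary data, with memory nearly linear in $N+d$ and polynomial in $\tau$.

The closest techniques predict the effect of changing a training set. Influence functions and their sketches are first-order approximations (Koh and Liang, 2017; Park et al., 2023). DeltaGrad reuses a stored trajectory, but returns to the training data (Wu et al., 2020). Gunn (2026) attains arbitrary accuracy for deletions with nearly linear memory, assuming that Taylor coefficients decay fast enough. We add examples that were unknown during training, and need no such assumption.

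Brown et al. (2021) give tasks on which accurate classification forces memorization. Our lower bound tracks how memory grows with the order of the prediction. It builds on the projection rule for associative memory (Kanter and Sompolinsky, 1987). Other borrowed tools are credited where they are used.

## 3 Joint predictions under a memory budget

A model has $C\ge2$ classes, logits $g_\theta(x)\in\mathbb R^C$ and prior $\theta\sim N(0,I_d)$. We write $p(a)=\operatorname{softmax}(a)$ and $|\cdot|$ for the Euclidean norm. A dataset $\mathcal D$ of at most $N$ examples, where $N\ge2$, gives a posterior $\pi$. The Bayes-optimal prediction on a batch $x_{1:\tau}$ is
$$P(y_{1:\tau})=\int\pi(d\theta)\prod_{l=1}^\tau p(g_\theta(x_l))_{y_l}.$$

An *agent* maps $\mathcal D$, possibly at random, to a bit string called its *memory*. From the memory and the batch alone, it produces a distribution $\hat P$. Its *excess loss* on the batch is $\mathbb E\,\mathrm{KL}(P\|\hat P)$, with expectation over training. By Theorem 2 of Osband et al. (2021), excess loss $\varepsilon$ costs at most $\sqrt{2\varepsilon}$ in any decision whose reward lies in $[0,1]$ and depends on these labels.

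Running time counts real operations, including $\exp$, $\ln$ and rounding, at unit cost. It excludes the computation of features.

### 3.1 The cost of ensembles

An *ensemble* of $M$ particles predicts with a mixture of $M$ product distributions. The following elementary result is proved in Appendix A. Its lower bound is in the spirit of Wyner (1975).

**Proposition 1.** *In any model, $\lceil C^\tau/\varepsilon\rceil+1$ particles attain excess loss $\varepsilon$. In binary logistic regression with no data and even $\tau\le2d$, there is a batch of unit vectors on which every ensemble has excess loss at least $c\tau-2\ln M$, for an absolute constant $c>0$.*

### 3.2 The cost in softmax regression

The *softmax model* has logits
$$g_\theta(x)=\mu_x+A_x\theta,\qquad \|\mu_x\|_\infty\le B,\quad \|A_x\|_{\rm op}\le B,\quad B\ge1.$$
For example, $\mu_x$ may be the output of a pretrained network and $A_x$ its Jacobian. For $\varepsilon\in(0,1]$, let
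$$K=\max\{\tau,B,C,1/\varepsilon,\ln(Nd)\},\qquad \Gamma=\min\Big\{1+\frac Nd,\ e^{O(B\sqrt{\ln(NK)})}\Big\}.$$
All constants in $O(\cdot)$ are absolute.

**Theorem 1.** *For the softmax model and any $\tau,\varepsilon$, there is an agent with excess loss at most $\varepsilon$ for every dataset and every batch of $\tau$ inputs. It trains in time $(NdK)^{O(1)}$ and stores $d\,\Gamma K^{O(1)}$ bits. Its prediction has the form*
$$\hat P(y_{1:\tau})=\prod_{l=1}^\tau\hat p(y_l\mid x_{1:l},y_{1:l-1}),$$
*and can be evaluated or sampled in time $d\,\Gamma K^{O(1)}$.*

When $N\le d$, this is the memory of $K^{O(1)}$ ordinary particles. When $B$ is fixed, larger datasets cost only a further factor $N^{o(1)}$.

## 4 Replay particles

Let $V$ be the negative log posterior, and let $\theta(t)$ be the stationary Langevin diffusion
$$d\theta=-\nabla V(\theta)\,dt+\sqrt2\,d\beta,$$
where $\beta$ is Brownian motion. A *context* of fewer than $\tau$ new examples adds their log loss $U$ to $V$. With the same noise, the diffusion for $V+U$ is $\theta(t)+h(t)$, where
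$$\dot h=-\nabla F_t(h)-\nabla U(\theta(t)+h),\qquad F_t(h)=\tfrac12|h|^2+\sum_i\lambda_i\,D\big(g_{\theta(t)}(x_i),A_ih\big).\tag{1}$$
Here $i$ ranges over training examples, $A_i=A_{x_i}$, and
$$D(a,b)=\mathrm{KL}\big(p(a)\,\|\,p(a+b)\big).$$
The exact equation has $\lambda_i=1$. Other weights $\lambda_i\ge0$ will allow subsampling. The noise has cancelled in (1), and $|h|$ stays bounded independently of $N$ and $d$. A replay particle solves (1) approximately from a sketch.

### 4.1 Architecture

Split $[0,T]$ into *blocks* of length $\eta$, and split these into steps of length $\Delta$. There are $n=T/\Delta$ steps. For each input $i$, let $a_{k,i}$ approximate its logits at the start of the block containing step $k$. Define
$$W(a)=\operatorname{diag}p(a)-p(a)p(a)^\top,\qquad \rho(a,b)=p(a+b)-p(a)-W(a)b,$$
$$H_k=I+\sum_i\lambda_iA_i^\top W(a_{k,i})A_i,\qquad \Phi_{k,j}=(I+\Delta H_{k-1})^{-1}\cdots(I+\Delta H_j)^{-1}.$$
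The sum is over training examples. The contractions $\Phi_{k,j}$ describe the linear response of the trajectory, and $\rho$ is what linearization misses.

Let $S\in\mathbb R^{m\times d}$ have independent uniform entries $\pm1/\sqrt m$. A particle stores, to finite precision:

- $S$, the matrices $S\Phi_{k,j}$ for $j<k\le n$, and $\theta(t)$ at block endpoints;
- $\lambda_i$, $a_{k,i}$, $SA_i^\top$ and $S\Phi_{k,j}A_i^\top$, for each training example with $\lambda_i>0$.

For a new input, the logits and sketches in the second item are computed from the first.

> **Algorithm 1: Replay**
>
> **Inputs:** a particle, a context, and a query $x$.
>
> For $k=0,\dots,n$:
>
> 1. For each stored, context or query input $i$, compute the *read*
> $$\tilde b_{k,i}=-\Delta\,(SA_i^\top)^\top\sum_{j<k}\sum_{i'}(S\Phi_{k,j}A_{i'}^\top)\,\alpha_{j,i'},$$
> where $i'$ ranges over stored and context examples.
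> 2. If $k=n$, **return** $\tilde g=g_{\theta(T)}(x)+\tilde b_{n,x}$.
> 3. For each stored example, let $\hat b_{k,i}$ minimize $D(a_{k,i},b)$ over $\|b-\tilde b_{k,i}\|_\infty\le\Delta$. Set $\alpha_{k,i}=\lambda_i\,\rho(a_{k,i},\hat b_{k,i})$.
> 4. For each context example, set $\alpha_{k,i}=p(a_{k,i}+\tilde b_{k,i})-\mathbf 1_{y_i}$.

### 4.2 Training

Training simulates the diffusion, draws $S$, and computes the stored matrices. To obtain $\Gamma=1+N/d$ it takes all $\lambda_i=1$. To obtain the other bound on $\Gamma$, it subsamples examples by their leverage along the trajectory. In both cases the trajectory itself uses all the data.

### 4.3 Why is a coarse sketch enough?

The sketch estimates each inner product with error $K^{-O(1)}$. Summed over $N$ examples, such errors could be enormous. The inequality $\|\rho(a,b)\|_1\le2D(a,b)$ prevents this: the nonlinear corrections have total size at most twice the energy $F_t(h)$, which can be bounded independently of $N$.

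Read errors could still create spurious energy at every example. Step 3 rules this out by choosing the least energetic perturbation consistent with the read. Appendices B–D turn these observations into the following result.

**Theorem 2.** *In the softmax model, let $\delta\in(0,1)$ and define $K,\Gamma$ with $\varepsilon=\delta$. A replay particle can be trained in time $(NdK)^{O(1)}$, with memory and replay time $d\,\Gamma K^{O(1)}$, so that the following holds.*

*Fix $l\le\tau$ and $x_{1:l}$, and draw context labels $y_{1:l-1}$ from $P$. The output $\tilde g$ at $x_l$ can be coupled with a sample $\theta'$ from the posterior given $\mathcal D$ and the context, so that*
$$\mathbb P\big(\|\tilde g-g_{\theta'}(x_l)\|_\infty>\delta\big)\le\delta.$$
*With $1+N/d$ in place of $\Gamma$, this holds for every fixed choice of context labels.*

Theorem 1 follows by averaging polynomially many such particles.

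## 5 From replay particles to an ENN

An ENN is a function $f(x,z)$ together with a fixed distribution for the *epistemic index* $z$. It predicts
$$\hat P(y_{1:\tau})=\mathbb E_z\prod_l p(f(x_l,z))_{y_l}.$$
Each input is processed without seeing the rest of the batch, so this is more restrictive than Theorem 1.

A *polyadic batch* from $\nu$ draws at most $\tau$ independent anchors from $\nu$, and repeats them in a pattern independent of their values. Independent sampling and basic dyadic sampling are special cases.

**Theorem 3.** *In the softmax model, let $\nu$ be any distribution on inputs carrying distinct integer identifiers, and suppose training can sample from $\nu$. For every dataset, one can train in time $(NdK)^{O(1)}$ an ENN whose excess loss, averaged over a polyadic batch of size $\tau$ from $\nu$, is at most $\varepsilon$.*

*The ENN stores $d\,\Gamma K^{O(1)}$ bits and $K^{O(1)}$ unlabelled inputs. Its index is uniform on a cube of dimension $K^{O(1)}$, and a forward pass takes time $d\,\Gamma K^{O(1)}$.*

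The test distribution need not resemble the training data. The index generates imagined labels, as in predictive resampling (Fong et al., 2023), and the particles condition on them. The proof is in Appendix E.

## 6 Beyond log-concave likelihoods

Fix a smooth even function $\varphi$ with $\varphi(a)\ge\frac12(|a|-1)^2$ everywhere and equality for $|a|\ge\frac12$. The *one-neuron model* has prior $N(0,I_d)$, inputs $|x|\le1$, and three classes. With $a=x^\top\theta$, the class probabilities are
$$q_1(a)=\tfrac13e^{-a^2/2},\qquad q_2(a)=\tfrac13e^{-\varphi(a)},\qquad q_3=1-q_1-q_2.$$

**Theorem 4.** *There are constants $c,\tau_0,d_0>0$ such that the following holds for $\tau\ge\tau_0$ and $d\ge d_0$. Suppose an agent for the one-neuron model has excess loss at most $1$ on every batch of size $\tau$, for every dataset of at most $c^{-1}d\ln d$ examples. Then it needs at least*
$$c\,d\,\min\{2^{c\tau},d\}$$
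*bits of memory, whatever its running time.*

The proof, in Appendix F, plants many random patterns as modes of the posterior. Joint predictions reveal information about all of them. At $\tau=\Theta(\log d)$, the agent must already retain a constant fraction of the bits that define its dataset. For softmax regression at the same $N$, $d$ and $\tau$, Theorem 1 uses $d\,\mathrm{polylog}(d)$ bits.

## 7 Conclusion

In softmax regression with bounded features and a Gaussian prior, the exponential cost of ensembles comes from how they combine particles. Polynomially many particles suffice once each can respond to new labels. With a nonconvex neuron, that cost can be unavoidable until the agent stores its data.

Three questions remain open: the optimal exponent of $\tau$, an efficient ENN of this size for arbitrary batches, and whether the lower bound extends to data drawn from the model.

## A Ensembles

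**Proof of Proposition 1.** Let $Q_1,\dots,Q_M$ be the product predictions of independent posterior samples. Set
$$\hat P(y)=\frac{1+\sum_jQ_j(y)}{M+C^\tau},$$
which adds one uniform particle. Draw one label string from each $Q_j$, and let $X_y\sim\mathrm{Bin}(M,P(y))$ count the copies of $y$. Jensen's inequality and $\mathbb E(1+X_y)^{-1}\le((M+1)P(y))^{-1}$ give
$$\mathbb E\,\mathrm{KL}(P\|\hat P)\le\sum_yP(y)\,\mathbb E\ln\frac{P(y)(M+C^\tau)}{1+X_y}\le\ln\frac{M+C^\tau}{M+1}\le\frac{C^\tau}M.$$

For the lower bound, query $\tau/2$ coordinate vectors twice each. Then $P=P_2^{\otimes\tau/2}$, and the two labels under $P_2$ have positive covariance. By compactness, the maximum $\varrho$ of $\sum\sqrt{P_2Q}$ over product laws $Q$ is less than $1$. Any mixture of product laws $Q_j$ satisfies $\hat P\le(\sum_j\sqrt{Q_j})^2$. Hence
$$\mathrm{KL}(P\|\hat P)\ge-2\ln\sum_j\mathbb E_P\sqrt{Q_j/P}\ge\tau\ln(1/\varrho)-2\ln M.\qquad\square$$

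## B Softmax inequalities

Write $\|v\|_W^2=v^\top Wv$. The function $D(a,\cdot)$ is convex, has gradient $p(a+\cdot)-p(a)$, and satisfies
$$D(a,b)=\int_0^1(1-s)\|b\|^2_{W(a+sb)}\,ds.\tag{2}$$
Parts (i) and (ii) below are standard self-concordance estimates, as in Bach (2010).

**Lemma 1.** *For all $a,b,u,v\in\mathbb R^C$, with $D=D(a,b)$:*

*(i) $\|p(a+b)-p(a)\|_1\le\|b\|_\infty$ and $W(a+b)\preceq e^{2\|b\|_\infty}W(a)$.*

*(ii) $\|b\|^2_{W(a)}\le(2+2\|b\|_\infty)D$.*

*(iii) $\|\rho(a,b)\|_1\le2D$.*

*(iv) $|v^\top(W(a+b)-W(a))u|\le4\|u\|_\infty\big(\sqrt D\,\|v\|_{W(a)}+D\|v\|_\infty\big)$.*

**Proof.** Along $a+sb$, let $\bar b$ and $\operatorname{Var}b=\|b\|_W^2$ be the mean and variance of the entries of $b$ under $p$. Then
$$p_j'=p_j(b_j-\bar b),\qquad p_j''=p_j\big((b_j-\bar b)^2-\operatorname{Var}b\big).$$
So $\|p'\|_1\le\|b\|_\infty$, which gives the first claim of (i). Also $\|p''\|_1\le2\operatorname{Var}b$, which gives (iii) by Taylor's formula and (2).

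The second claim of (i) follows from $\|v\|_W^2=\min_c\sum_jp_j(v_j-c)^2$ and $p_j(a+b)\le e^{2\|b\|_\infty}p_j(a)$. Part (ii) follows from (i), (2) and $\int_0^1(1-s)e^{-rs}ds\ge1/(2+r)$ for $r\ge0$.

For (iv), let $Q=p(a)^{\otimes2}$, $Q'=p(a+b)^{\otimes2}$ and $\gamma=\sqrt{Q'}-\sqrt Q$. Then $\sum\gamma^2\le\mathrm{KL}(Q\|Q')=2D$. We have
$$v^\top W(a)u=\tfrac12\sum_{j,l}Q_{jl}(v_j-v_l)(u_j-u_l),$$
and likewise for $Q'$. So the left side of (iv) is at most
$$\|u\|_\infty\sum_{j,l}\big(2\sqrt{Q_{jl}}\,|\gamma_{jl}|+\gamma_{jl}^2\big)|v_j-v_l|.$$
Apply Cauchy–Schwarz to the first term, and $|v_j-v_l|\le2\|v\|_\infty$ to the second. $\square$

Step 3 of Algorithm 1 takes $O(C^2)$ operations per example. Indeed,
$$D(a,b)=\min_c\sum_jp_j(a)\big(e^{b_j-c}-1-(b_j-c)\big).$$
For fixed $c$, the best $b_j$ is the point of its interval closest to $c$. The resulting convex function of $c$ has a derivative that is piecewise affine in $e^{-c}$, with at most $2C$ breakpoints.

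## C Accuracy of replay

This appendix is deterministic. Fix a continuous path $\theta(t)$, weights $\lambda_i\ge0$ and a context. Put $G=2\tau B$, so that $|\nabla U|\le G$. Let $T\ge1$ and $1/\eta$ be integers.

The function $F_t$ is 1-strongly convex with minimum $F_t(0)=0$. Every solution of (1) therefore satisfies
$$\tfrac{d}{dt}\tfrac12|h|^2\le-F_t(h)-\tfrac12|h|^2+G|h|.$$
If $|h(0)|\le G$, this gives
$$|h(t)|\le G,\qquad\int_0^TF_t(h(t))\,dt\le TG^2.\tag{3}$$
Since $U$ is convex, the distance between two solutions contracts at least as fast as $e^{-t}$.

Let $0<\omega\le1/10$, and choose $\Delta$ dividing $\eta$ with
$$\mathcal E=\frac{8TG^2}\eta,\qquad\Lambda=20B\mathcal E,\qquad\Delta\le\Big(\frac{\omega}{10^3B^3\mathcal E^2}\Big)^2,\qquad\zeta=\frac{\Delta}{4T\mathcal E}.\tag{4}$$
We assume two conditions, for all stored, context and query inputs.

- **(H1)** $\|a_{k,i}-g_{\theta(t)}(x_i)\|_\infty\le\omega$ throughout the closed block containing step $k$.
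- **(H2)** Every entry of $(SA_i^\top)^\top(S\Phi_{k,j}A_{i'}^\top)$, computed from the stored numbers, is within $\zeta$ of the corresponding entry of $A_i\Phi_{k,j}A_{i'}^\top$.

**Lemma 2.** *Assume (H1) and (H2), and let $h$ solve (1) with $h(0)=0$. Then*
$$\|\tilde b_{n,x}-A_xh(T)\|_\infty\le\omega+6BTG\sqrt\omega.$$

**Proof.** Let $F^k$ be $F_t$ with the training logits replaced by $a_{k,i}$. By Lemma 1(i) and (2), $e^{-2\omega}F^k\le F_t\le e^{2\omega}F^k$ during step $k$. Within a block $F^{k+1}=F^k$, and across blocks $F^{k+1}\le2F^k$. We have
$$\nabla F^k(w)=H_kw+R_k(w),\qquad R_k(w)=\sum_i\lambda_iA_i^\top\rho(a_{k,i},A_iw).$$
Lemma 1(ii) and $|w|\le1+F^k(w)$ give
$$\|w\|_{H_k}^2\le(2+2B|w|)F^k(w),\qquad\|w\|_{H_k}\le2B\big(1+F^k(w)\big).\tag{5}$$

Let $\hat R_k$ and $\hat U_k$ be the sums of $A_i^\top\alpha_{k,i}$ over stored and context examples respectively. Then $|\hat U_k|\le G$. Define vectors, which the algorithm never forms, by $h_0=0$ and
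$$u_k:=h_{k+1}-h_k=-\Delta\,(H_kh_{k+1}+\hat R_k+\hat U_k).\tag{6}$$
Thus $h_k=-\Delta\sum_{j<k}\Phi_{k,j}(\hat R_j+\hat U_j)$, and (H2) implies
$$\|\tilde b_{k,i}-A_ih_k\|_\infty\le\zeta\Delta\sum_{j<k}\sum_{i'}\|\alpha_{j,i'}\|_1.\tag{7}$$

We show by induction that, for all $k<n$,
$$F^k(h_k)\le\mathcal E,\qquad\max_i\|\tilde b_{k,i}-A_ih_k\|_\infty\le\Delta.\tag{8}$$
This is clear for $k=0$. Assume it through step $k$. In Steps 1–3 we drop the index $k$ from $F,H,R,\hat R,\hat U,u,a,\hat b$.

*Step 1: the next read is accurate.* The vector $A_ih_k$ is feasible in step 3 of the algorithm, so
$$D(a_i,\hat b_i)\le D(a_i,A_ih_k).\tag{9}$$
By Lemma 1(iii), $\sum_i\|\alpha_{k,i}\|_1\le2\mathcal E+2\tau\le4\mathcal E$. The same holds at earlier steps. By (7), the reads at step $k+1$ have error at most $4T\mathcal E\zeta=\Delta$.

*Step 2: the correction is stable.* We claim that whenever $F(w)\le2\mathcal E$,
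$$|v^\top(R(w)-\hat R)|\le\Lambda\big(B|w-h_k|+2\Delta\big)\|v\|_H\quad\text{for all }v.\tag{10}$$
The derivative of $\rho(a,b)$ in $b$ is $W(a+b)-W(a)$. Integrate it along the segment from $\hat b_i$ to $A_iw$, whose $\ell_\infty$ length is at most $B|w-h_k|+2\Delta$.

By convexity and (9), on this segment $D(a_i,\cdot)$ is at most $\bar D_i=D(a_i,A_ih_k)+D(a_i,A_iw)$. Moreover $\sum_i\lambda_i\bar D_i\le3\mathcal E$. Lemma 1(iv) now gives (10), because Cauchy–Schwarz and $H\succeq I$ imply
$$4\sum_i\lambda_i\Big(\sqrt{\bar D_i}\,\|A_iv\|_{W(a_i)}+\bar D_iB|v|\Big)\le4\big(\sqrt{3\mathcal E}+3B\mathcal E\big)\|v\|_H\le\Lambda\|v\|_H.$$

*Step 3: one step nearly decreases the energy.* Let $\psi(s)=F(h_k+su)$ for $s\in[0,1]$. By (6),
$$\psi'(s)=-\frac{|u|^2}\Delta-\hat U^\top u-(1-s)\|u\|_H^2+u^\top\big(R(h_k+su)-\hat R\big).$$
As long as $\psi\le2\mathcal E$ on $[0,s]$, integrating and using (10) gives
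$$\begin{aligned}\psi(s)-\psi(0)&\le s\Big[-\frac{|u|^2}\Delta+G|u|-\tfrac12\|u\|_H^2+\Lambda(B|u|+2\Delta)\|u\|_H\Big]\\&\le s\Big[-\frac{|u|^2}\Delta+G|u|+\Lambda^2B^2|u|^2+4\Lambda^2\Delta^2\Big]\\&\le s\Big[-\frac{|u|^2}{4\Delta}+\Delta G^2\Big].\end{aligned}$$
The last line uses $\Lambda^2B^2\Delta\le1/4$ and $G|u|\le|u|^2/(2\Delta)+\Delta G^2/2$. Since $\mathcal E+\Delta G^2<2\mathcal E$, the continuous function $\psi$ never reaches $2\mathcal E$. Taking $s=1$ gives
$$F(h_{k+1})\le F(h_k)+\Delta G^2,\qquad|u|\le3\sqrt{\Delta\mathcal E}.\tag{11}$$
By (4), it follows that $B|u|\le\omega$ and $2B\Lambda(B|u|+2\Delta)\le\omega$.

Now write $u/\Delta=-\nabla F(h_{k+1})+(R(h_{k+1})-\hat R)-\hat U$. Strong convexity, (10) and (5) show that, for every $w$,
$$\begin{aligned}\frac{u^\top(h_{k+1}-w)}\Delta\le{}&(1+\omega)F(w)-(1-\omega)F(h_{k+1})+2\omega\\&-\tfrac12|h_{k+1}-w|^2-\hat U^\top(h_{k+1}-w).\end{aligned}\tag{12}$$

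*Step 4: closing the induction.* With $w=0$, the right side of (12) is at most $G^2-\frac12F^k(h_{k+1})$. The left side is at least $(|h_{k+1}|^2-|h_k|^2)/(2\Delta)$. Summing over the steps so far,
$$|h_{k+1}|^2+\Delta\sum_{j\le k}F^j(h_{j+1})\le2TG^2.\tag{13}$$

If step $k+1$ lies in the first block, (11) bounds its energy by $\eta G^2$. Otherwise, by (13), the preceding block contains a step with $F^j(h_{j+1})\le2TG^2/\eta$. From there the energy rises by at most $\eta G^2$ before the boundary. It at most doubles at the boundary, and rises by at most $\eta G^2$ afterwards. Hence
$$F^{k+1}(h_{k+1})\le4TG^2/\eta+3\eta G^2\le\mathcal E.$$
This proves (8). Step 1 also covers the final read.

*Step 5: comparison with the flow.* We compare variational inequalities, following Nochetto et al. (2000). For $t=(k+s)\Delta$ with $s\in[0,1]$, put $\bar h(t)=h_k+su_k$. Convexity of $F_t$ and $U$ gives
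$$-\dot h^\top(\bar h-h)\le F_t(\bar h)-F_t(h)+\nabla U(\theta+\bar h)^\top(\bar h-h).$$
Also $u_k^\top(\bar h-h)\le u_k^\top(h_{k+1}-h)$. We add (12) with $w=h(t)$, and bound the terms in two groups.

By (H1) and Lemma 1(i), $|\nabla U(\theta+\bar h)-\hat U_k|\le\tau B(\omega+B|u_k|+\Delta)\le\frac32G\omega$. By (3) and (13), $|\bar h-h|\le3TG$. So the context terms total at most
$$\tfrac92TG^2\omega+G|u_k|\le5TG^2\omega.$$
For the energy terms, use $F^k(h)\le e^{2\omega}F_t(h)$ and
$$F_t(\bar h)\le e^{2\omega}\big[(1-s)F^k(h_k)+sF^k(h_{k+1})\big].$$
Together these give
$$\begin{aligned}\tfrac d{dt}\tfrac12|\bar h-h|^2\le{}&4\omega F_t(h)+4\omega F^k(h_{k+1})+2\omega+5TG^2\omega\\&+e^{2\omega}(1-s)\big(F^k(h_k)-F^k(h_{k+1})\big).\end{aligned}$$
The integral of the last term telescopes within each block, and totals at most $\Delta\mathcal ET/\eta\le T\omega$. Using (3) and (13) for the rest,
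$$\tfrac12|h_n-h(T)|^2\le18T^2G^2\omega.$$
The final read has error at most $\Delta\le\omega$, which proves the lemma. $\square$

## D Proofs of Theorems 1 and 2

### D.1 Theorem 2 with all examples kept

Take the stationary diffusion $\theta(t)$ for $t\in\mathbb R$, and set $\lambda_i=1$. Start (1) from zero at time $-r$. By boundedness and contraction, these solutions converge uniformly on $[0,T]$ as $r\to\infty$. The limit is a solution $h^\circ$ with $|h^\circ|\le G$.

Each $\theta+h$ is a Langevin diffusion for the strongly convex potential $V+U$, and so converges to equilibrium. Therefore $\theta(t)+h^\circ(t)$ has the updated posterior law at each $t$. Set $\theta'=\theta(T)+h^\circ(T)$. The solution with $h(0)=0$ satisfies $|h(T)-h^\circ(T)|\le Ge^{-T}$.

We choose the parameters in order, each between $K^{-O(1)}$ and $K^{O(1)}$. First take $T$ with $BGe^{-T}\le\delta/10$. Then take $\omega$ with $2\omega+6BTG\sqrt\omega\le\delta/2$.

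*Condition (H1).* The reversed path solves the same diffusion equation with another Brownian motion $\bar\beta$. Subtracting the two equations removes the drift (Lyons and Zheng, 1988):
$$\sqrt2\,\big(\theta(t)-\theta(s)\big)=(\beta_t-\beta_s)-(\bar\beta_{T-s}-\bar\beta_{T-t}).$$
By the Brownian maximal inequality, a given logit moves more than $\omega/2$ from its initial value within a given block with probability at most $4e^{-\omega^2/(36B^2\eta)}$. There are at most $C(N+\tau)T/\eta$ such events. Since $\ln N\le K$, some $\eta=K^{-O(1)}$ makes their total probability at most $\delta/10$. Now fix $\Delta$ and $\zeta$ by (4).

*Condition (H2).* For fixed $v,v'$ of norm at most $B$, the Johnson–Lindenstrauss bound (Achlioptas, 2003) and polarization give
$$\mathbb P\big(|(Sv)^\top Sv'-v^\top v'|>\zeta/2\big)\le4e^{-cm\zeta^2/B^4}.$$
The matrices $\Phi_{k,j}$ are contractions, independent of $S$ and of the context labels. There are at most $(C(N+\tau)n)^2$ relevant pairs. So $m=K^{O(1)}$ gives failure probability at most $\delta/10$.

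*Precision.* Integration by parts gives $\mathbb E_\pi\theta^\top\nabla V=d$, whence $\mathbb E_\pi|\theta|^2\le2d+2N^2B^2$. With probability $1-\delta/10$, all stored numbers are therefore at most $(NdK)^{O(1)}$ in magnitude. Otherwise training returns a dummy particle.

Rounding to $O(\ln(NdK))$ bits changes logits by at most $\omega/2$, and the products in (H2) by at most $\zeta/2$. The matrices $H_k$ are defined from the rounded logits, so there is no further error. With $N'$ stored examples, memory and replay time are $(N'+d)K^{O(1)}$.

*Training time.* The particle depends on the path only through its block endpoints. The potential $V$ is 1-strongly convex and $(1+NB^2)$-smooth. For such potentials, Dalalyan (2017) gives polynomial-time sampling in total variation, and bounds the KL divergence between the diffusion and Euler path laws by the step size times a polynomial. So the joint law of the endpoints can be simulated within total variation $\delta/10$ in time $(NdK)^{O(1)}$. The rest of training is linear algebra.

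Outside these failure events, Lemma 2 gives
$$\|\tilde g-g_{\theta'}(x)\|_\infty\le\delta/2+B|h(T)-h^\circ(T)|.\tag{14}$$
The right side is at most $\delta$. This proves Theorem 2 with $1+N/d$ in place of $\Gamma$, for every context.

### D.2 Theorem 2 with subsampling

We use leverage sampling (Spielman and Srivastava, 2011). Let $F_t^\circ$ denote $F_t$ with unit weights, and put
$$H_t^\circ=\nabla^2F_t^\circ(0),\qquad \mathrm{lev}_i(t)=\operatorname{tr}\big[(H_t^\circ)^{-1}A_i^\top W(g_{\theta(t)}(x_i))A_i\big].$$
Then $\sum_i\mathrm{lev}_i(t)\le d$. Let $\ell_i$ be the sum of $\mathrm{lev}_i$ over block starts.

For a parameter $s\ge1$, round $\min\{1,\max\{s\ell_i,1/N\}\}$ up to a power of two, and call it $\kappa_i$. Independently set $\lambda_i=1/\kappa_i$ with probability $\kappa_i$, and $\lambda_i=0$ otherwise. By Markov's inequality, at most $20(sdT/\eta+1)/\delta$ examples are kept with probability $1-\delta/10$. Otherwise we return a dummy particle.

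Let $h$ solve (1) with these weights and $h(0)=0$. Equation (14) still holds, so it remains to bound $|h(T)-h^\circ(T)|$. Put $\xi=\nabla F_t^\circ(h^\circ)-\nabla F_t(h^\circ)$. Strong convexity gives
$$|h(T)-h^\circ(T)|^2\le G^2e^{-2T}+2X,\qquad X=\int_0^T|\xi^\top(h-h^\circ)|\,dt.\tag{15}$$

Let $H_t=\nabla^2F_t(0)$. The matrix Chernoff bound (Tropp, 2012) concerns independent positive semidefinite $d\times d$ matrices of norm at most $1/s$ whose means sum to $I$. It says that their sum is at least $I/2$ with probability $1-de^{-s/8}$. Whiten by $H_t^\circ$, and split deterministic terms into small pieces. This gives $H_t^\circ\preceq2H_t$ at all block starts, except with probability $(T/\eta)de^{-s/8}$.

Let $\mathcal A$ be the event that this holds and that no training logit moves more than $\omega/2$ from its value at the start of a block. On $\mathcal A$, Lemma 1(i) gives $H_t^\circ\preceq4H_t$ and $\mathrm{lev}_i(t)\le2\ell_i$ for all $t$. By (3) and Lemma 1(ii),
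$$\int_0^T\|h^\circ\|^2_{H_t^\circ}dt\le3BTG^3,\qquad\int_0^T\|h-h^\circ\|^2_{H_t^\circ}dt\le27BTG^3.\tag{16}$$

Call $t$ *regular* if $\|A_ih^\circ(t)\|_\infty\le L$ for all training examples. Write
$$\xi=\sum_i(1-\lambda_i)A_i^\top\bar W_iA_ih^\circ,$$
where $\bar W_i$ averages $W$ between the logits at $\theta$ and at $\theta+h^\circ$. At regular times $\bar W_i\preceq e^{2L}W_i$, where $W_i=W(g_{\theta(t)}(x_i))$. Therefore
$$\|A_i^\top\bar W_iA_ih^\circ\|^2_{(H_t^\circ)^{-1}}\le e^{4L}\,\mathrm{lev}_i(t)\,\|A_ih^\circ\|^2_{W_i}.$$

Given the path and context, the variables $1-\lambda_i$ are independent and centred, with variance at most $1/(s\ell_i)$. On paths allowed by $\mathcal A$, at regular times,
$$\mathbb E_\lambda\|\xi\|^2_{(H_t^\circ)^{-1}}\le\frac{2e^{4L}}s\|h^\circ\|^2_{H_t^\circ}.$$
By (16) and Cauchy–Schwarz, regular times contribute at most $13BTG^3e^{2L}/\sqrt s$ to $\mathbb E[X1_{\mathcal A}]$.

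For the other times we use the law of the context labels. Averaging the updated posterior over labels drawn from $P$ returns $\pi$. So both $\theta(t)$ and $\theta(t)+h^\circ(t)$ have law $\pi$. Under a 1-strongly log-concave law, a $B$-Lipschitz function deviates from its mean by more than $r$ with probability at most $2e^{-r^2/(2B^2)}$. Hence $t$ is irregular with probability at most $4NCe^{-L^2/(8B^2)}$. Always $|\xi|\le2N^2B$ and $|h-h^\circ|\le2G$. Thus
$$\mathbb E[X1_{\mathcal A}]\le\frac{13BTG^3e^{2L}}{\sqrt s}+16N^3BCGT\,e^{-L^2/(8B^2)}.$$

Choose $L=O(B\sqrt{\ln(NK)})$ and $s=e^{4L}K^{O(1)}$ so that this is at most $\delta^3/(100B^2)$ and the Chernoff failure probability is at most $\delta/10$. By Markov's inequality and (15), $B|h(T)-h^\circ(T)|\le\delta/2$ outside one further event of probability $\delta/10$. All failure probabilities sum to less than $\delta$.

This particle stores $dsK^{O(1)}$ examples. Using the smaller of the two constructions proves Theorem 2. $\square$

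### D.3 Theorem 1

We average and smooth, as is usual for Monte Carlo logistic prediction (see Di Gennaro et al., 2026). Set $\delta=(\varepsilon/(16C\tau))^2$, and train $\lceil1/\delta\rceil$ independent particles. Let $\bar p$ be the average of their predictions $p(\tilde g)$, and put
$$\hat p=(1-\sqrt\delta)\,\bar p+\sqrt\delta\,\mathbf 1/C.$$

Let $p^*$ be the true conditional law of $y_l$. By Theorem 2 and Lemma 1(i), the $\ell_1$ bias of one particle given $y_{1:l-1}$ has mean at most $3\delta$. It never exceeds $2$, so its mean square is at most $6\delta$. Adding the variance gives $\mathbb E|\bar p-p^*|^2\le7\delta$. Since $|\hat p-\bar p|^2\le\delta$,
$$\mathbb E\,\mathrm{KL}(p^*\|\hat p)\le\mathbb E\sum_j\frac{(p_j^*-\hat p_j)^2}{\hat p_j}\le\frac C{\sqrt\delta}\cdot16\delta=\frac\varepsilon\tau.$$
The chain rule completes the proof. $\square$

## E Proof of Theorem 3

We use the pinning argument (Montanari, 2008; Raghavendra and Tan, 2012). *Total correlation* is the KL divergence from a joint law to the product of its marginals. It cannot increase when variables, or parts of them, are dropped.

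For exchangeable pairs $(X_j,Y_j)$ with discrete $Y_j$, let $\gamma_j$ be the entropy of $Y_{j+1}$ given $Y_{1:j}$ and all inputs. Then $0\le\gamma_j\le\gamma_0$. Given $Y_{1:J}$ and the inputs, the next $k$ variables have expected total correlation $\sum_{a<k}(\gamma_J-\gamma_{J+a})$. For $J$ uniform on $\{0,\dots,n'-1\}$, telescoping bounds its mean by
$$k^2\gamma_0/n'.\tag{17}$$

**Construction.** Set
$$n_1=\lceil3\tau^2\ln C/\varepsilon\rceil,\qquad r=n_1+\tau,\qquad n_0=\lceil3\tau^2r\ln C/\varepsilon\rceil.$$
Train the agent of Theorem 1 for batches of length $(n_0+1)r$ and accuracy $\varepsilon'=\varepsilon/(3(n_0+\tau)r)$. Independently draw and store $n_0$ inputs from $\nu$.

The index supplies independent uniform seeds, and independent uniform $J\in\{0,\dots,n_0-1\}$ and $J'\in\{0,\dots,n_1-1\}$. A forward pass at $x$ proceeds as follows.

1. Use $\hat p$ sequentially to imagine $r$ labels at each of the first $J$ stored inputs. Call these labels $Y^\circ$. Their seeds do not depend on $x$.
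2. Imagine $J'$ further labels at $x$. The $j$th uses the seed $\sum_{l<\tau}z_{j,l}\,\mathrm{id}(x)^l\bmod1$.
3. Return the logarithm of $\hat p$ at $x$, given all imagined labels.

For at most $\tau$ distinct inputs, the seeds in step 2 are independent and uniform. This is because an integer Vandermonde matrix of full row rank defines a surjective homomorphism of tori.

**Analysis.** Compare the ENN with the experiment that draws $\theta\sim\pi$ and generates all imagined and test labels from $\theta$. By convexity and data processing, it suffices to bound the expected KL divergence between these two joint laws, given $J,J'$ and the inputs.

Call the labels on which the ENN conditions a label its *parents*. Insert the product of the true conditional laws given parents. The divergence then splits into three parts.

- The total correlation, given $Y^\circ$, between the groups of labels at distinct test inputs. This is at most the total correlation when every anchor, repeated or not, receives its own $r$ labels. By (17), its mean is at most $\tau^2r\ln C/n_0$.
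- The sum, over distinct inputs, of the total correlation of their test labels given their parents. If the inputs occur $\tau_a$ times, (17) bounds its mean by $\sum_a\tau_a^2\ln C/n_1\le\tau^2\ln C/n_1$.
- One term for each label, comparing its true law given its parents with $\hat p$. Each has mean at most $\varepsilon'$, by Theorem 1 and the chain rule. There are at most $(n_0+\tau)r$ terms.

Each part is at most $\varepsilon/3$. The resource bounds follow from Theorem 1. $\square$

## F Proof of Theorem 4

Let $\Xi\in\{\pm1\}^{d\times M}$ be uniform, with columns $\xi_j$. Let $\Pi$ project onto their span, and put $\Pi^\perp=I-\Pi$. Call the vectors $\pm\xi_j$ *patterns*. Below, $o(1)$ is as $d\to\infty$, uniformly in $M$ and $\tau$. We first prove a robust form of a phenomenon studied by Odlyzko (1988).

**Lemma 3.** *There are $\alpha,c_1>0$ such that, for $M\le\alpha d$, the following holds with probability $1-o(1)$. The columns are linearly independent, and every $s\in\{\pm1\}^d$ at Hamming distance $k$ from the nearest pattern has $|\Pi^\perp s|^2\ge c_1k$.*

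**Proof.** Choose small constants $\eta$, then $\delta$, then $\alpha$. For a unit vector $v\in\mathbb R^M$, let $Z_v$ be its inner product with a uniform sign vector. With probability $1-o(1)$:

- (a) $(1-\delta)\sqrt d\le|\Xi v|\le(1+\delta)\sqrt d$ for all unit $v$.
- (b) Every submatrix of at most $\eta d$ rows has norm at most $\sqrt d/4$.
- (c) $\|\Xi v\|_1\le d(\mathbb E|Z_v|+\delta)$ for all unit $v$.

For (a) and (b) we use Vershynin (2018, Theorems 4.4.5 and 4.6.1). With probability $1-2e^{-t^2}$, a $k\times M$ sign matrix has norm $O(\sqrt k+\sqrt M+t)$. With the same probability, its singular values lie in $\sqrt k\pm O(\sqrt M+t)$. Part (b) adds a union bound over row sets. For (c), at a fixed $v$ a deviation of $\delta d/2$ has probability $e^{-\Omega(\delta^2d)}$. A $\delta/4$-net has at most $(12/\delta)^M$ points, and (a) extends the bound from the net to all $v$.

If $|\Pi^\perp s|^2>\delta^2d$, the claim holds with $c_1=\delta^2$. Otherwise write $\Pi s=t\,\Xi v$ with $|v|=1$ and $t>0$. By (a), $t=1+O(\delta)$. Also
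$$t\|\Xi v\|_1\ge s^\top\Pi s\ge(1-\delta^2)d.$$
So (c) gives $\mathbb E(|Z_v|-1)^2=2-2\mathbb E|Z_v|=O(\delta)$. By Cauchy–Schwarz,
$$2\Big(1-\sum_jv_j^4\Big)=\mathbb E(Z_v^2-1)^2\le\sqrt{\mathbb E(|Z_v|-1)^2\;\mathbb E(|Z_v|+1)^6}=O(\sqrt\delta).$$

Hence $v$ is within $O(\delta^{1/4})$ of a signed coordinate vector. By (a), some pattern $\xi$ has $|s-\xi|^2=O(\sqrt\delta)\,d$. So $w=s-\xi$ has at most $\eta d$ nonzero entries. By (a) and (b),
$$|\Pi w|\le\frac{|\Xi^\top w|}{(1-\delta)\sqrt d}\le\frac{|w|}2.$$
Therefore $|\Pi^\perp s|^2=|\Pi^\perp w|^2\ge\frac34|w|^2\ge3k$. $\square$

**The dataset.** Let $r=\lceil c_2\ln d\rceil$ for a large constant $c_2$. Include $r$ copies of each coordinate vector $\mathbf e_i$ with label 2. Include $r$ copies of each vector in an orthonormal basis of the range of $\Pi^\perp$, with label 1. There are at most $2rd$ examples, and the posterior is proportional to
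$$w(\theta)=\exp\Big(-\tfrac12|\theta|^2-\tfrac r2|\Pi^\perp\theta|^2-r\sum_i\varphi(\theta_i)\Big).$$

For $s\in\{\pm1\}^d$, define $w_s$ by replacing $\sum_i\varphi(\theta_i)$ with $\frac12|\theta-s|^2$. Then $w\le\sum_sw_s$, and $w=w_s$ on the cube $\|\theta-s\|_\infty\le\frac12$. Gaussian integration gives, with $Z_0$ independent of $s$,
$$\int w_s=Z_0\exp\Big(-\frac{r^3|\Pi^\perp s|^2}{2(1+r)(1+2r)}\Big)\le Z_0\,e^{-r|\Pi^\perp s|^2/12}.$$

On the event of Lemma 3, the non-patterns have total mass at most
$$2MZ_0\sum_{k\ge1}d^ke^{-c_1rk/12}=o(1)\,MZ_0.$$
For a pattern $s$, the density $w_s/Z_0$ is Gaussian with mean $rs/(1+r)$ and covariance at most $I/r$. It puts mass $1-o(1)$ on its cube. So the posterior is within total variation $o(1)$ of the uniform mixture of these $2M$ Gaussians.

We can therefore couple a posterior sample $\theta$ with an index $J$, uniform on $\{1,\dots,M\}$ and independent of $\Xi$. With probability $1-o(1)$, $\theta$ equals a draw from the Gaussian for $\pm\xi_J$, with a uniform sign.

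**The queries.** By padding and marginalizing, we may assume $\tau\le d/2$. Use the test inputs $(\mathbf e_{2i-1}+\mathbf e_{2i})/2$, divided into $\lfloor d/(2\tau)\rfloor$ disjoint batches. For batch $b$, let $\sigma_{j,b}\in\{0,1\}^\tau$ record which of its coordinate pairs agree in $\xi_j$. These strings are independent and uniform.

Let $Q$ be the channel with $Q(\cdot|0)=q(0)$ and $Q(\cdot|1)=q(1)=q(-1)$. Its rows are distinct and have positive entries. For a uniform input bit, let $\bar Q$ be the output law, $H_0$ the conditional entropy, and $I_0=H(\bar Q)-H_0>0$.

Fix a batch $b$. Generate its labels $Y$ from $\theta$, and put $\sigma=\sigma_{J,b}$. Under the coupling, $q(x_l^\top\theta)-Q(\cdot|\sigma_l)\to0$ in probability, uniformly in $l$. By boundedness and continuity on the simplex,
$$\begin{gathered}\sum_l\mathbb E\,\mathrm{KL}\big(q(x_l^\top\theta)\,\|\,Q(\cdot|\sigma_l)\big)=o(1)\tau,\\-\mathbb E\ln Q^{\otimes\tau}(Y|\sigma)=(H_0+o(1))\tau,\qquad-\mathbb E\ln\bar Q^{\otimes\tau}(Y)=(H(\bar Q)+o(1))\tau.\end{gathered}\tag{18}$$

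**The information bound.** Let $\mathsf m$ be the agent's memory. Given $\Xi$, it is independent of $(J,\theta,Y)$. The agent's guarantee and (18) give
$$-\mathbb E\ln\hat P(Y)\le H(Y|\Xi)+1\le\ln M+H(Y|\Xi,J)+1\le\ln M+(H_0+o(1))\tau+1.$$

Consider a reference law in which $J$, $\mathsf m$ and $\sigma$ are independent with their true marginals, and $Y\sim Q^{\otimes\tau}(\cdot|\sigma)$. By convexity and (18), the KL divergence from the true law to this reference is at most $I(\sigma;\mathsf m\mid J)+o(1)\tau$. Under the reference, $\hat P(Y)/\bar Q^{\otimes\tau}(Y)$ has mean one. The Donsker–Varadhan inequality therefore yields
$$\frac1M\sum_jI(\sigma_{j,b};\mathsf m)=I(\sigma;\mathsf m\mid J)\ge(I_0-o(1))\tau-\ln M-1.$$

Take $M=\lfloor\min\{e^{I_0\tau/4},\alpha d\}\rfloor$. For large $\tau$ and $d$, the right side is at least $I_0\tau/4$. There are at least $d/(4\tau)$ batches, and the strings $\sigma_{j,b}$ are independent. Hence
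$$H(\mathsf m)\ge\sum_{j,b}I(\sigma_{j,b};\mathsf m)\ge\frac{I_0}{16}\,Md,$$
which proves the theorem. $\square$
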